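# Minimax Density Estimation for Stratified Samples: Smoothing by the Rank of the Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a population density from a stratified sample under integrated squared error. The draws are independent, the weights are known, and each stratum density lies in a Sobolev ball of smoothness $s>1/2$, with radii bounded away from zero and infinity. The number of strata and their sample sizes are arbitrary. If $w_1\ge\dots\ge w_n$ are the normalized weights, the minimax risk is of order $\sum_j j^{1/(2s+1)}w_j^2$, uniformly over designs. A kernel of order greater than $s$ attains this rate when the $j$-th heaviest observation receives the bandwidth $j^{-1/(2s+1)}$. The best nonrandom common bandwidth can be worse by a power of $n$.

We also find the exact asymptotic risk whenever $\sum_jw_j^2$ is negligible beside this rate. An explicit estimator attains it without knowing the smoothness or the radii, provided the radii are constant on a bounded number of known groups of strata. With equal radii it needs no stratum labels. Finally, proportional allocation minimizes the exact asymptotic risk if and only if the radii are equal.

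Keywords: *density estimation, stratified sampling, minimax risk, bandwidth selection, adaptive estimation, optimal allocation*

JEL Classification: C14, C83

## 1 Introduction

Distributions of income, wages and expenditure are routinely estimated by kernel smoothing of survey data. Most surveys are stratified, and their observations carry unequal weights. The usual response is to attach the weights to the kernel estimator and smooth every observation by the same amount.

Breunig (2006, 2008) finds the bandwidth that minimizes the approximate integrated mean squared error of this estimator. The error depends on the allocation only through the effective sample size of Kish (1965), so proportional allocation is optimal for it. His two-stratum calculations also show that separately chosen stratum bandwidths can do better or worse than one bandwidth. This leaves open how accurately the density can be estimated at all, particularly when strata are numerous and small and only the weights are released.

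Bellhouse and Stafford (1999) and Buskirk and Lohr (2005) develop the asymptotics of weighted kernel estimators for complex surveys. Samawi et al. (2017) treat stratified simple random and ranked set samples. Ye, Liang and Ahmad (2017) state a Pinsker-type lower bound for shrinking Horvitz–Thompson Fourier coefficients under a single superpopulation density. For i.i.d. data, the exact minimax risk and its adaptive attainment are well understood (Pinsker, 1980; Efromovich and Pinsker, 1982; Golubev, 1992; Rigollet, 2006). Efromovich (2004) extends that theory to selection bias depending on the response, where the bias rescales the sample size. We know of no matching upper and lower bounds for a general stratified design.

This paper supplies such bounds for independent draws from Sobolev-smooth strata. They show that Kish's effective sample size determines neither the constant nor, in general, the rate. Heavy observations should be smoothed more than light ones, and for the rate it is enough to smooth each according to the rank of its weight. This remains true with one observation per stratum.

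Several of our tools are borrowed. Bandwidths indexed by the observation go back to the recursive estimator of Wolverton and Wagner (1969), where the index is the order of arrival. Juditsky and Nemirovski (2018) bound the bias with one multiplier per quadratic constraint, and prove that linear estimators are optimal up to a logarithmic factor in Gaussian models. Our lower bound uses the van Trees inequality, as in Gill and Levit (1995). Our data-based estimator combines the criterion of Mallows (1973) with slowly growing frequency blocks (Cavalier and Tsybakov, 2001; Rigollet, 2006), and is a regularized relative of the estimator of Efron and Morris (1972). Matsuda (2022) proves exact adaptivity of blockwise Efron–Morris shrinkage for a fixed number of Gaussian sequences under one joint ellipsoid constraint. Here each stratum has its own constraint, and the bounds must hold uniformly in the number of strata and the weights.

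We first set out the model and derive the minimax rate and constant. We then measure the loss from using a common bandwidth, construct the data-based estimator, and return to the allocation problem.

## 2 Minimax Density Estimation: Stratified Sampling

The population has $M$ strata, with shares $\theta_i>0$ summing to one and densities $g_i$ on $\mathbb R$. We draw $n_i\ge1$ observations from $g_i$, each with weight $\theta_i/n_i$. All $n=\sum_in_i$ draws are independent.

List the observations as $Y_1,\dots,Y_n$ so that their weights satisfy $w_1\ge\dots\ge w_n$, breaking ties independently of the responses. Let $p_j$ and $\phi_j$ be the density and characteristic function of $Y_j$. The target density and the reciprocal of Kish's effective sample size are

$$f=\sum_i\theta_ig_i=\sum_jw_jp_j,\qquad V=\sum_i\frac{\theta_i^2}{n_i}=\sum_jw_j^2 .$$

The usual weighted estimator, with a symmetric kernel $K$, is

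$$\hat f_h(y)=\sum_j\frac{w_j}{h}K\Big(\frac{y-Y_j}{h}\Big).\tag{1}$$

For a second-order kernel, Proposition 1 of Breunig (2006) gives a bandwidth of order $V^{1/5}$, and the resulting approximate risk is of order $V^{4/5}$.

Write $\mathcal Fu(t)=\int e^{\mathrm ity}u(y)\,dy$, and let $d\nu=dt/\pi$ on $(0,\infty)$. The $L^2$ norm of a real function satisfies $\|u\|^2=\int|\mathcal Fu|^2d\nu$. Put $|u|_s^2=\int t^{2s}|\mathcal Fu|^2d\nu$, so that $|u|_2=\|u''\|$. We assume throughout:

**(A1)** $s>1/2$, and $|g_i|_s\le L_i$ for every $i$, where $0<L_-\le L_i\le L_+<\infty$.

Let $\mathcal G$ be the set of such collections of densities. Let $\ell_j$ be the radius $L_i$ of the stratum containing $Y_j$, and set $\alpha=1/(2s+1)$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\|g_i\|^2\le\|g_i\|_\infty\le A:=\pi^{-1}+L_+\{\pi(2s-1)\}^{-1/2}.$$

The positive constants $c,C$ depend only on $s,L_-,L_+$ and on any subscripts. They never depend on the design.

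With $\mathrm{IMSE}(\hat f)=E\|\hat f-f\|^2$, the minimax risk is

$$R=\inf_{\hat f}\sup_{\mathcal G}\mathrm{IMSE}(\hat f).$$

The infimum is over all estimators, including those that use the stratum labels, $s$ and the $L_i$.

A *filter* is a vector $a=(a_1,\dots,a_n)$ of real functions in $L^2(\nu)$. It defines the estimator $\hat f_a$ with Fourier transform $\sum_jw_ja_j(|t|)e^{\mathrm itY_j}$, in which each observation has its own kernel. By independence,

$$\mathrm{IMSE}(\hat f_a)=\int\Big\{\sum_jw_j^2a_j^2(1-|\phi_j|^2)+\Big|\sum_jw_j(1-a_j)\phi_j\Big|^2\Big\}d\nu.\tag{2}$$

Let $\mathcal T$ be the set of vectors $\tau$ of nonnegative functions with $\int t^{2s}\tau_j^2d\nu\le\ell_j^2$ for every $j$. Define

$$Q(a,\tau)=\sum_jw_j^2a_j^2+\Big(\sum_jw_j|1-a_j|\tau_j\Big)^2,\qquad \Phi(\tau)=\frac{(\sum_jw_j\tau_j)^2}{1+\sum_j\tau_j^2},$$

$$\bar Q(a)=\sup_{\tau\in\mathcal T}\int Q(a,\tau)\,d\nu,\qquad P=\sup_{\tau\in\mathcal T}\int\Phi(\tau)\,d\nu .\tag{3}$$

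Apply Cauchy–Schwarz to the vectors $(1,\tau_1,\dots,\tau_n)$ and $(\sum_jw_j(1-a_j)\tau_j,\,w_1a_1,\dots,w_na_n)$. This gives $\Phi(\tau)\le Q(a,\tau)$ pointwise, and in particular $\Phi\le V$. Together with (2), we obtain for every filter

$$P\le\bar Q(a),\qquad \sup_{\mathcal G}\mathrm{IMSE}(\hat f_a)\le\bar Q(a).\tag{4}$$

The definitions in (3) make sense for any nonnegative vector $w$, and we write $P(w)$ when the weights need to be shown. The best filter comes from a finite-dimensional convex program. For $\lambda\in(0,\infty)^n$, let

$$F(\lambda)=\sum_j\lambda_j\ell_j^2+\int v_\lambda\,d\nu,\qquad v_\lambda(t)=\max_{\mu\ge0}\Big\{\sum_j\frac{w_j^2\mu}{\lambda_j+\mu}-\mu t^{2s}\Big\}.$$

**Lemma 1:** *For any positive weights, normalized or not, $F$ has a minimizer $\lambda$. Let $\mu(t)$ be the corresponding maximizer in $v_\lambda(t)$, and put*

$$a_j^*=\frac{\mu}{\lambda_j+\mu},\qquad \tau_j^*=\frac{w_j\sqrt\mu}{t^s(\lambda_j+\mu)}.$$

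*Then $\tau^*\in\mathcal T$ and*

$$P=F(\lambda)=\bar Q(a^*)=\int\Phi(\tau^*)\,d\nu .$$

*Each $a_j^*$ is nonincreasing, tends to one as $t\to0$, and vanishes for large $t$, as does $\tau_j^*$ for large $t$. Moreover, $\lambda_j$ is a strictly increasing function of $w_j/\ell_j$.*

**Proof:** The expression maximized in $v_\lambda$ is strictly concave in $\mu$. Its unique maximizer satisfies

$$\sum_j\frac{w_j^2\lambda_j}{(\lambda_j+\mu)^2}\le t^{2s},\quad\text{with equality if }\mu>0.\tag{5}$$

Thus $\mu(t)$ is nonincreasing, tends to infinity as $t\to0$, and is zero when $t^{2s}\ge\sum_jw_j^2/\lambda_j$.

Trying $\mu=0$ and $\mu=\lambda_j$ gives $v_\lambda(t)\ge(w_j^2/2-\lambda_jt^{2s})_+$. Hence $F\to\infty$ when any $\lambda_j$ tends to zero or infinity. By the envelope theorem, $\partial v_\lambda/\partial\lambda_j=-w_j^2\mu/(\lambda_j+\mu)^2$. This derivative is bounded and has bounded support in $t$, locally uniformly in $\lambda$. So $F$ is differentiable and has an interior minimizer, at which

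$$\frac{\ell_j^2}{w_j^2}=\int\frac{\mu}{(\lambda_j+\mu)^2}\,d\nu.\tag{6}$$

Equation (6) shows that $\tau^*\in\mathcal T$. For the fixed function $\mu$, its right side is strictly decreasing in $\lambda_j$, which proves the last assertion.

By (5), $v_\lambda=\sum_jw_j^2a_j^{*2}$ and $\sum_jw_j^2(1-a_j^*)^2/\lambda_j\le t^{2s}$. Cauchy–Schwarz then gives

$$Q(a^*,\tau)\le v_\lambda+t^{2s}\sum_j\lambda_j\tau_j^2,$$

so $\bar Q(a^*)\le F(\lambda)$.

Next put $H=\sum_jw_j^2/(\lambda_j+\mu)$. Where $\mu>0$, (5) gives $1+\sum_j\tau_j^{*2}=t^{-2s}H$. Therefore $\Phi(\tau^*)=\mu H=v_\lambda+\mu t^{2s}$, which also holds where $\mu=0$. By (5) and (6), $\int\mu t^{2s}d\nu=\sum_j\lambda_j\ell_j^2$. Hence

$$F(\lambda)=\int\Phi(\tau^*)\,d\nu\le P\le\bar Q(a^*)\le F(\lambda).\qquad\diamondsuit$$

We now show that $P$ describes the minimax risk, and that its order has a simple form. Define

$$\rho=\sum_{j=1}^nj^\alpha w_j^2,\qquad \hat f_{\rm rank}(y)=\sum_{j=1}^n\frac{w_j}{h_j}K\Big(\frac{y-Y_j}{h_j}\Big),\qquad h_j=j^{-\alpha}.$$

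For this estimator we require:

**(A2)** $K\in L^1\cap L^2$ is symmetric, and $|1-\mathcal FK(t)|=O(|t|^{s'})$ as $t\to0$ for some $s'>s$.

A fourth-order kernel qualifies when $s=2$. A symmetric Schwartz kernel whose transform equals one near zero qualifies for every $s$.

**Proposition 1:** *Under (A1), the following hold for every stratified design.*

*(a) The minimax risk satisfies*

$$c\rho\le R\le P\le C\rho .$$

*Under (A2), $\sup_{\mathcal G}\mathrm{IMSE}(\hat f_{\rm rank})\le C_K\rho$.*

*(b) For every $\epsilon>0$,*

$$(1-\epsilon)P-C_\epsilon V\le R\le\sup_{\mathcal G}\mathrm{IMSE}(\hat f_{a^*})\le P.$$

*Consequently $R/P\to1$ along any sequence of designs with $V/\rho\to0$.*

The last condition is mild. Since $V\le kw_1^2+k^{-\alpha}\rho$ for every integer $k\ge1$, it holds whenever $w_1^2/V\to0$. This covers all designs with $\min_in_i\to\infty$. It also covers strata of size one, if $n\to\infty$ and the ratios of the weights stay bounded.

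**Proof:** The upper bounds in (b) follow from (4) and Lemma 1. We prove the rest in five steps.

*Step 1: the rank estimator.* Its filter is $a_j(t)=\mathcal FK(tj^{-\alpha})$, so $\sum_jw_j^2\int a_j^2d\nu=\|K\|^2\rho$. By Cauchy–Schwarz,

$$\Big(\sum_jw_j|1-a_j|\tau_j\Big)^2\le\Big(\sum_jj^\alpha w_j^2\tau_j^2\Big)\Big(\sum_jj^{-\alpha}(1-a_j)^2\Big).$$

The last factor is at most

$$C_K\int_0^\infty x^{-\alpha}\min\{1,(tx^{-\alpha})^{2s'}\}\,dx=C_K't^{2s}.$$

The integral converges because $\alpha<1<\alpha(2s'+1)$, and its dependence on $t$ follows by substituting $x=t^{1/\alpha}z$. Integrating over $t$ gives $\bar Q(a)\le C_K\rho$, and (4) gives the upper bounds in (a). We used neither the ordering nor the normalization of the weights, so

$$P(w')\le C\sum_jj^\alpha w_j'^2\qquad\text{for every }w'\in[0,\infty)^n.\tag{7}$$

*Step 2: $P\ge c\rho$.* Let $c_0=\min(1,L_-)$. For each integer $r\ge0$ with $2^r\le n$, and each $j$ with $2^{r-1}<j\le2^r$, put $\tau_j=c_02^{-r/2}$ on $[2^{r\alpha},2^{(r+1)\alpha})$. Set all other values to zero.

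The $\nu$-integral of $t^{2s}$ over this interval is at most $2^r$, so $\tau\in\mathcal T$. On the same interval $\sum_j\tau_j^2\le1$, and $\Phi(\tau)\ge c_0^22^{r-3}w_{2^r}^2$. Because the weights are nonincreasing,

$$P\ge c\sum_r2^{r(1+\alpha)}w_{2^r}^2\ge c'\rho.$$

*Step 3: a family of densities and a prior.* Fix $0<\epsilon\le1/10$ and put $\zeta=1-2\epsilon$. Every choice in this step depends only on $\epsilon,s,L_-,L_+$.

Convolve the uniform density on $[0,1]$ with a $C^\infty$ density supported in $[0,\epsilon]$, and dilate by a factor $T$ to obtain a density $g_0$. Since $|g_0|_s$ is proportional to $T^{-s-1/2}$, we can fix $T$ with $|g_0|_s\le\epsilon L_-$. We have $g_0\le1/T$, with equality on $[\epsilon T,T]$, and $\sum_{k\in\mathbb Z}g_0(y+kT)=1/T$.

Let $\psi$ range over the functions $\sqrt2\cos\omega y$ and $\sqrt2\sin\omega y$, where the frequency $\omega=\omega_\psi$ is a positive multiple of $2\pi/T$. These functions are centred and orthonormal under $g_0$. Since $\psi^2\le2$ and $g_0$ has mass $\epsilon$ outside $[\epsilon T,T]$,

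$$\int g_0^{3/2}\psi^2\ge\zeta T^{-1/2}.\tag{8}$$

For a finite sum $q=\sum c_\psi\psi$, put $N(q)^2=T^{-1}\sum\omega_\psi^{2s}c_\psi^2$. We claim that there is $\Omega\ge1$ such that, if all frequencies of $q$ are at least $\Omega$, then

$$\|q\|_\infty\le\epsilon N(q)/L_+,\qquad |g_0q|_s\le(1+\epsilon)N(q).\tag{9}$$

The first bound follows from Cauchy–Schwarz, because $\sum\omega_\psi^{-2s}$ converges.

For the second, write $q=\sum d_\omega e^{-\mathrm i\omega y}$, using frequencies of both signs, and put $q_s=\sum d_\omega|\omega|^se^{-\mathrm i\omega y}$. Then $\|g_0q_s\|^2\le T^{-1}\int g_0q_s^2=N(q)^2$. The inequality $\big||1+x|^s-1\big|\le C|x|(1+|x|)^s$, with $x=(t-\omega)/\omega$, gives

$$\big||t|^s\mathcal F(g_0q)(t)-\mathcal F(g_0q_s)(t)\big|\le\frac C\Omega\sum_\omega|d_\omega||\omega|^s\Psi(t-\omega),$$

where $\Psi(u)=(1+|u|)^{s+1}|\mathcal Fg_0(u)|$ decreases rapidly. By Cauchy–Schwarz, the integral over $\mathbb R$ of the squared sum is at most

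$$TN(q)^2\Big(\sup_t\sum_\omega\Psi(t-\omega)\Big)\int\Psi\le C_\epsilon N(q)^2.$$

Thus $|g_0q|_s\le(1+C_\epsilon/\Omega)N(q)$, which proves (9).

We also need an even integer $m$ and a smooth density $\varpi$ on $\mathbb R^m$, supported in $\{|x|^2\le m\}$, whose Fisher information in each coordinate is at most $1+\epsilon$. Choose $\sigma<1$ with $\sigma^{-2}<1+\epsilon$. Take a smooth function $0\le\chi\le1$ that equals one on a neighbourhood of $[0,\sigma^2]$ and zero on $[1,\infty)$. Let $\varpi$ be the $N(0,\sigma^2I_m)$ density multiplied by $c_m^2\chi(|x|^2/m)^2$, where $c_m$ normalizes it. The law of large numbers gives $c_m\to1$, and

$$\|2\partial_1\sqrt\varpi\|_{L^2}\le c_m\big(\sigma^{-1}+4\sigma\|\chi'\|_\infty/m\big).$$

So a sufficiently large even $m$ works.

Finally, set $\Delta=\pi m/T$. Let $\mathcal E_b$ consist of the $m$ functions $\psi$ with $(b-1)\Delta<\omega_\psi\le b\Delta$. Fix an integer $b_0$ with $(b_0-1)\Delta\ge\Omega$.

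*Step 4: a lower bound for all estimators.* Let $u_b\in[0,\infty)^n$, for $b\ge b_0$, be vectors that are constant within strata, only finitely many of them nonzero. Suppose that

$$\frac\Delta\pi\sum_b(b\Delta)^{2s}u_{bj}^2\le\ell_j^2\quad\text{for every }j.\tag{10}$$

We show that

$$R\ge(1-9\epsilon)\frac\Delta\pi\sum_b\Phi(u_b).\tag{11}$$

For the nonzero blocks, draw the vectors $(x_\psi)_{\psi\in\mathcal E_b}$ independently from $\varpi$. Set

$$p_j=g_0(1+q_j),\qquad q_j=\zeta\sum_bu_{bj}\sum_{\psi\in\mathcal E_b}x_\psi\psi .$$

All strata share the same coefficients $x_\psi$. By (10) and the support of $\varpi$, $N(q_j)\le\zeta\ell_j$. By (9), $|q_j|\le\epsilon$, so $p_j$ is a density, and

$$|p_j|_s\le\epsilon L_-+(1+\epsilon)\zeta\ell_j\le\ell_j.$$

The prior is therefore supported in $\mathcal G$, however many strata there are.

For $\psi\in\mathcal E_b$, the Fisher information of the sample about $x_\psi$ is

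$$\zeta^2\sum_ju_{bj}^2\int\frac{g_0\psi^2}{1+q_j}\le\sum_ju_{bj}^2 .$$

Let $z_\psi=\int f\sqrt{g_0}\,\psi$. By (8), $\partial z_\psi/\partial x_\psi\ge\zeta^2T^{-1/2}\sum_jw_ju_{bj}$.

We use the van Trees inequality in the following form (Gill and Levit, 1995). For a smooth compactly supported prior and a smooth positive likelihood, the Bayes squared error for a smooth functional $z$ is at least $(E\,\partial z/\partial x_\psi)^2$ divided by the sum of the prior information and the expected sample information about $x_\psi$. Here the likelihood relative to $g_0^{\otimes n}$ is a polynomial in $x$, positive on the support of the prior. The Bayes squared error for $z_\psi$ is thus at least

$$\frac{\zeta^4(\sum_jw_ju_{bj})^2}{T(1+\epsilon+\sum_ju_{bj}^2)}\ge\frac{1-9\epsilon}{T}\,\Phi(u_b).$$

The functions $\sqrt{g_0}\,\psi$ are orthonormal in $L^2(\mathbb R)$. Bessel's inequality and $m/T=\Delta/\pi$ now give (11).

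*Step 5: choosing the amplitudes.* We have

$$\Phi(\tau)=\max_{\beta\in\mathbb R}\Big\{2\beta\sum_jw_j\tau_j-\beta^2-\sum_j(\beta\tau_j)^2\Big\}.\tag{12}$$

Let $\beta(t)\in[0,\sqrt V]$ be the maximizer for $\tau^*(t)$. Write $\mathrm{av}_b$ for the average over $[b\Delta,(b+1)\Delta)$, and define

$$\beta_b=(\mathrm{av}_b\,\beta^2)^{1/2},\qquad u_{bj}=\mathrm{av}_b(\beta\tau_j^*)/\beta_b,$$

with $u_b=0$ if $\beta_b=0$. By Lemma 1, these vectors are constant within strata and vanish for large $b$. Cauchy–Schwarz gives $u_{bj}^2\le\mathrm{av}_b\,\tau_j^{*2}$, so (10) holds.

Inserting $\beta_b$ in (12) and using Jensen's inequality gives $\Phi(u_b)\ge\mathrm{av}_b\,\Phi(\tau^*)$. Since $\Phi\le V$, (11) yields

$$R\ge(1-9\epsilon)P-b_0\Delta V/\pi.$$

This proves (b), after renaming $\epsilon$.

Now take $\epsilon=1/10$ and a single nonzero vector $u_{b_0j}=c_1w_j/\sqrt V$. A small enough $c_1$, independent of the design, ensures (10). Then $\Phi(u_{b_0})=c_1^2V/(1+c_1^2)$, so $R\ge cV$. Combining this with $R\ge P/2-CV$ gives $R\ge cP$, and Step 2 completes (a). $\diamondsuit$

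To compare this risk with that of a common bandwidth, let $R_0$ be the infimum of $\sup_{\mathcal G}\mathrm{IMSE}(\hat f_h)$ over all nonrandom $h>0$ and symmetric $K\in L^2$. Put

$$\bar L=\sum_i\theta_iL_i,\qquad S=\sum_jw_j^{\frac{2s+1}{s+1}}\ell_j^{\frac1{s+1}},\qquad \gamma_s=(2s+1)^\alpha\Big(\frac{s}{\pi(s+1)}\Big)^{1-\alpha}.$$

Then $P_0=\gamma_s\bar L^{2\alpha}V^{1-\alpha}$ is Pinsker's risk at Kish's effective sample size.

**Corollary 1:** *(a) We have $P\le\gamma_sS^{1+\alpha}\le P_0$. Moreover, $P=P_0$ if and only if $w_j/\ell_j$ is constant in $j$.*

*(b) If all radii are equal, then $(1-\epsilon)P_0-C_\epsilon V\le R_0\le P_0$ for every $\epsilon>0$.*

**Proof:** Consider the filter $a_j=(1-(t/T_j)^s)_+$, and let $b_s=2s^2/\{\pi(s+1)(2s+1)\}$. Direct integration and Minkowski's inequality give

$$\bar Q(a)\le b_s\sum_jw_j^2T_j+\Big(\sum_jw_j\ell_jT_j^{-s}\Big)^2 .$$

For $x,y>0$,

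$$\min_{T>0}\,(b_sxT+y^2T^{-2s})=\gamma_sy^{2\alpha}x^{1-\alpha}.$$

Taking $T_j=T$ gives $R_0\le P_0$. Taking $T_j=T(\ell_j/w_j)^{1/(s+1)}$ gives $x=y=S$, so $P\le\gamma_sS^{1+\alpha}$. By Hölder's inequality, $S\le V^{s/(s+1)}\bar L^{1/(s+1)}$, strictly unless $w_j/\ell_j$ is constant.

If that ratio is constant, the $\lambda_j$ of Lemma 1 share a value $\lambda$. By (5), $a_j^*=(1-(t/T)^s)_+$ with $T^{2s}=V/\lambda$. Since $V\sum_j\ell_j^2=\bar L^2$ in this case, $P=F(\lambda)=\bar L^2T^{-2s}+b_sVT\ge P_0$. This proves (a).

For the lower bound in (b), take all $g_i$ equal and let $N=\lceil1/V\rceil$. By (2), the risk of (1) is at least the risk of the same kernel and bandwidth in an i.i.d. sample of size $N$. Proposition 1 and part (a), applied to one stratum, give

$$R_0\ge(1-\epsilon)\gamma_s\bar L^{2\alpha}N^{\alpha-1}-C_\epsilon/N.$$

Finally, $N^{\alpha-1}\ge V^{1-\alpha}/(1+V)\ge V^{1-\alpha}-V$. $\diamondsuit$

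### 2.0.1 Numerical properties

We illustrate the gain with $s=2$ and equal radii. When $V\to0$, Proposition 1 and Corollary 1 give

$$R\asymp\sum_jj^{1/5}w_j^2,\qquad R_0\asymp V^{4/5}.$$

First take two strata with equal shares and a fixed ratio $r=n_2/n_1$. By Corollary 1,

$$\limsup_{n\to\infty}\frac R{R_0}\le\Big(\frac{1+r^{2/3}}2\Big)^{6/5}\Big(\frac{1+r}2\Big)^{-4/5}.$$

| $r$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Upper bound on the limiting ratio | 1 | 0.985 | 0.888 | 0.794 |

The gain is strict for every $r\ne1$, even though $R_0$ already optimizes the kernel as well as the bandwidth.

Next take one observation per stratum, with $w_j\propto j^{-\beta}$ and $1/2<\beta<3/5$. Then $V\asymp n^{2\beta-2}$ and $\rho\asymp n^{-4/5}$. The rank estimator keeps the i.i.d. rate $n^{-4/5}$, whereas a common bandwidth achieves only $n^{-8(1-\beta)/5}$.

We can also find the largest possible gain, for any $s>1/2$ and equal radii. We always have $\rho\ge V$, and Cauchy–Schwarz gives $\rho\ge(\sum_jj^{-\alpha})^{-1}\ge cn^{\alpha-1}$. Therefore

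$$R_0/R\le CV^{1-\alpha}/\rho\le C\rho^{-\alpha}\le Cn^{2s/(2s+1)^2}.$$

Two strata with $n_1=1$, $n_2=n-1$ and $\theta_1=n^{-s\alpha}$ attain this order, because then $V\asymp\rho\asymp n^{\alpha-1}$. For $s=2$ the factor is $n^{4/25}$.

### 2.0.2 A data-based estimator

The filter $a^*$ depends on $s$ and the radii. We now construct an estimator that uses neither.

Suppose the strata are grouped into at most $J$ *domains*, and the domain of each observation is known. With $J=1$, only responses and weights are needed. With a fixed number of labelled strata, one can take $J=M$. Constants in this subsection may also depend on $J$.

Put $t_0=0$ and $t_k=e^{\sqrt k}$ for $k\ge1$. Divide the frequencies into bands $B_k=[t_k,t_{k+1})$, and note that $t_{k+1}/t_k\to1$. The same intervals classify the ranks: the number $j$ lies in $B_{r(j)}$, where $r(j)=\lfloor\log^2j\rfloor$.

In band $k$, retain only the observations with $j\ge t_k$. Put two retained observations in the same *cell* if they have the same domain and the same value of $\min\{r(j),k^2\}$. There are $d_k\le J(k^2+1)$ nonempty cells.

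Fix a band with a retained observation. Write $m=\nu(B_k)$ and $\eta=1/(k+1)$. For retained observations $j$ and cells $G$, define

$$X_j(y)=w_j\int_{B_k}\cos\{t(y-Y_j)\}\,d\nu(t),\qquad Z_G=\sum_{j\in G}X_j,\qquad V_G=\sum_{j\in G}w_j^2.$$

For a real vector $a=(a_G)$, put $Z_a=\sum_Ga_GZ_G$. Also put $Z=\sum_GZ_G$ and $W_k=\sum_GV_G$. Let $\hat a$ minimize

$$\|Z_a-Z\|^2+m\sum_GV_G(2a_G+\eta a_G^2).\tag{13}$$

If $\Gamma$ is the Gram matrix of the $Z_G$ and $D=m\,\mathrm{diag}(V_G)$, the solution is

$$\hat a=(\Gamma+\eta D)^{-1}(\Gamma-D)\mathbf 1.$$

The estimator $\hat f_{\rm ad}$ is the sum of the functions $Z_{\hat a}$ over the bands with $t_k\le n$.

**Lemma 2:** *In each such band, for every nonrandom vector $a$,*

$$E\|Z_{\hat a}-EZ\|^2\le\|EZ_a-EZ\|^2+(1+\eta)m\sum_GV_Ga_G^2+\frac{41Ad_kW_k}{\eta}.$$

**Proof:** Write $d=d_k$ and $W=W_k$. Work in the Hilbert space of real $L^2$ functions whose transforms vanish outside $B_k\cup(-B_k)$. There $\langle X_j,u\rangle=w_ju(Y_j)$, so

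$$\|X_j\|^2=mw_j^2,\qquad E\langle X_j,u\rangle^2\le Aw_j^2\|u\|^2,\qquad \|EX_j\|^2\le Aw_j^2.\tag{14}$$

The middle bound also holds for $\xi_j=X_j-EX_j$. Let $\xi=Z-EZ$ and $\delta=\hat a-a$.

The quadratic (13) at $a$ exceeds its minimum by $\|Z_\delta\|^2+\eta m\sum_GV_G\delta_G^2$. Expand $\|Z_a-EZ\|^2=\|Z_a-Z+\xi\|^2$, do the same for $\hat a$, and subtract. Dropping the term $-\eta m\sum_GV_G\hat a_G^2$ gives

$$\|Z_{\hat a}-EZ\|^2\le\|Z_a-EZ\|^2+\eta m\sum_GV_Ga_G^2+\mathcal R,$$

where

$$\mathcal R=2\langle Z_\delta,\xi\rangle-2m\sum_GV_G\delta_G-\|Z_\delta\|^2-\eta m\sum_GV_G\delta_G^2.$$

Let $\Pi$ be the orthogonal projection onto the span of the $EZ_G$, and let $\Pi^\perp=I-\Pi$. Put $U_G=\langle Z_G,\Pi^\perp\xi\rangle-mV_G$. Splitting $\xi=\Pi\xi+\Pi^\perp\xi$ and completing squares gives

$$\mathcal R\le\|\Pi\xi\|^2+\sum_G\frac{U_G^2}{\eta mV_G}.$$

Since $\Pi$ is nonrandom and has rank at most $d$, (14) gives $E\|\Pi\xi\|^2\le AdW$.

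Because $\Pi^\perp EZ_G=0$,

$$U_G=\sum_{j\in G}\big(\|\Pi^\perp\xi_j\|^2-\|X_j\|^2\big)+\sum_{j\in G}\sum_{l\ne j}\langle\Pi^\perp\xi_j,\xi_l\rangle=:U_G'+U_G'',$$

where $l$ runs over the retained observations.

In $U_G''$, terms belonging to different unordered pairs are uncorrelated, and each pair occurs at most twice. Each term has second moment at most $Amw_j^2w_l^2$. Hence $E(U_G'')^2\le2AmV_GW$.

For $U_G'$, note that $X_j-\Pi^\perp\xi_j=\Pi X_j+\Pi^\perp EX_j$ has mean squared norm at most $(d+1)Aw_j^2$. Also $\|X_j\|+\|\Pi^\perp\xi_j\|\le3\sqrt m\,w_j$. Minkowski's inequality gives $E(U_G')^2\le9(d+1)AmV_G^2$.

It follows that

$$\sum_G\frac{EU_G^2}{mV_G}\le18(d+1)AW+4dAW\le40AdW.$$

Finally, $E\|Z_a-EZ_a\|^2\le m\sum_GV_Ga_G^2$ and $\eta\le1$. $\diamondsuit$

**Proposition 2:** *Assume (A1) and let $\epsilon>0$. The following hold for every stratified design.*

*(a) If the radii are constant within each domain, then*

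$$\sup_{\mathcal G}\mathrm{IMSE}(\hat f_{\rm ad})\le(1+\epsilon)P+C_\epsilon V.$$

*Thus the ratio of its maximal risk to $R$ is bounded over all designs, and tends to one whenever $V/\rho\to0$.*

*(b) Let $K$ be symmetric, integrable and of bounded variation, with $\int K=1$. For each $(g_1,\dots,g_M)\in\mathcal G$,*

$$\mathrm{IMSE}(\hat f_{\rm ad})\le(1+\epsilon)\inf_{h>0}\mathrm{IMSE}(\hat f_h)+C_{\epsilon,K}V\log^8(e/V).$$

Part (b) holds population by population, so its benchmark includes Breunig's bandwidth computed from the true densities. As $V\to0$, its remainder is negligible beside a risk of order $V^{4/5}$.

**Proof:** Call a filter *stepped* if it takes values in $[0,1]$, is constant in $t$ on each band, and there has a common value for the members of each cell. We first compare $\hat f_{\rm ad}$ with any stepped filter.

An observation discarded at frequency $t$ has $j<t$. The discarded observations are controlled by

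$$\int\Big(\sum_{j<t}w_j|\phi_j|\Big)^2d\nu\le V\sum_j\int_j^\infty|\phi_j|^2d\nu\le VL_+^2\sum_{j\ge1}j^{-2s}\le CV.\tag{15}$$

Observation $j$ is retained only in bands $k\le r(j)$. The remainders in Lemma 2 therefore sum to at most

$$C\sum_jw_j^2(1+r(j))^4\le C\Lambda,\qquad \Lambda=\sum_jw_j^2\log^8(ej)\ge V.$$

Sum Lemma 2 over the mutually orthogonal bands. Restore the discarded observations, both in the target and in the bias, using (15) and $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$. The finitely many bands with $\eta>\epsilon$ contribute at most $C_\epsilon V$ to the variance term. After renaming $\epsilon$, every stepped filter satisfies

$$\mathrm{IMSE}(\hat f_{\rm ad})\le(1+\epsilon)\int\Big\{\sum_jw_j^2a_j^2+\Big|\sum_jw_j(1-a_j)\phi_j\Big|^2\Big\}d\nu+C_\epsilon\Lambda.\tag{16}$$

*Part (a).* Round the weights upward by setting $\tilde w_j=\max\{w_l:r(l)=r(j)\}$. Let $\tilde a$ be the filter of Lemma 1 for $\tilde w$. It depends on $j$ only through $r(j)$ and the domain. For $t\in B_k$, put

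$$a_j(t)=\begin{cases}\tilde a_j(t_k),&r(j)<k^2,\\ 1,&r(j)\ge k^2.\end{cases}$$

This filter is stepped, and $\tilde a_j\le a_j\le1$. Hence

$$\Big|\sum_jw_j(1-a_j)\phi_j\Big|\le\sum_j\tilde w_j(1-\tilde a_j)|\phi_j|.$$

In all but finitely many bands, $t\in B_k$ implies $t_k\ge t/(1+\epsilon)$. The case $r(j)\ge k^2$ requires $k\le\log j$, and hence $t<\exp\sqrt{1+\log j}$. Since $\tilde a_j$ is nonincreasing,

$$\int a_j^2d\nu\le(1+\epsilon)\int\tilde a_j^2d\nu+C_\epsilon+\exp\sqrt{1+\log j}.$$

Both $\exp\sqrt{1+\log j}$ and $\log^8(ej)$ are $o(j^\alpha)$. Thus (16) and Lemma 1 give

$$\sup_{\mathcal G}\mathrm{IMSE}(\hat f_{\rm ad})\le(1+\epsilon)^2P(\tilde w)+\epsilon\rho+C_\epsilon V.\tag{17}$$

It remains to bound the cost of rounding. Let $\delta_l=w_l^2-w_{l+1}^2\ge0$, with $w_{n+1}=0$. By (7),

$$P(\tilde w-w)\le C\sum_jj^\alpha(\tilde w_j^2-w_j^2)=C\sum_l\delta_l\sum_{j>l:\ r(j)=r(l)}j^\alpha.$$

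Since $t_{k+1}/t_k\to1$, the inner sum is $o(l^{1+\alpha})$ as $l\to\infty$, uniformly in $n$. It is therefore at most $\epsilon^2\sum_{j\le l}j^\alpha+C_\epsilon l$. Summation by parts gives

$$P(\tilde w-w)\le C\epsilon^2\rho+C_\epsilon V.$$

By (3) and Minkowski's inequality, $\sqrt{P(\cdot)}$ is subadditive. For $\epsilon\le1$, this yields

$$P(\tilde w)\le(1+\epsilon)P+C\epsilon\rho+C_\epsilon V.$$

Substitute this in (17), use $\rho\le CP$, and rename $\epsilon$. The statements about the ratio follow from Proposition 1 and $V\le\rho$.

*Part (b).* The function $\kappa=\mathcal FK$ is real and continuous, with $|\kappa(u)|\le C_K/(1+|u|)$. Given $h$, use the same stepped function for all observations:

$$a(t)=\sup_{u\in B_k}\min\{1,\max(0,\kappa(hu))\},\qquad t\in B_k.$$

Then $|1-a(t)|\le|1-\kappa(ht)|$, so the bias term in (16) is at most that of $\hat f_h$.

Let $\kappa_\delta(u)=\sup\{|\kappa(v)|:u/(1+\delta)\le v\le(1+\delta)u\}$. Dominated convergence gives $\int\kappa_\delta^2d\nu\to\|K\|^2$ as $\delta\to0$. Outside finitely many bands, which depend only on $\delta$, we have $a(t)\le\kappa_\delta(ht)$. Hence, uniformly in $h$,

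$$V\int a^2d\nu\le(1+\epsilon)V\|K\|^2/h+C_{\epsilon,K}V.$$

By (2), the integrated variance of $\hat f_h$ is at least $V\|K\|^2/h-A\|\kappa\|_\infty^2V$. So (16) proves (b) with remainder $C_{\epsilon,K}\Lambda$.

To bound $\Lambda$, split its sum at $j=V^{-2}$. The first part is at most $CV\log^8(e/V)$. Since $w_j\le1/j$, the second is at most $C\sum_{j>V^{-2}}j^{-3/2}\le CV$. $\diamondsuit$

### 2.0.3 Optimal allocation

Proposition 2 of Breunig (2006) shows that proportional allocation is best for the common-bandwidth estimator, whatever the stratum densities. We now ask whether it remains best when the estimator is also chosen optimally.

Since $\tau^*$ is constant within strata,

$$P=\sup\Big\{\int\frac{(\sum_i\theta_i\tau_i)^2}{1+\sum_in_i\tau_i^2}\,d\nu\ :\ \tau_i\ge0,\ \int t^{2s}\tau_i^2d\nu\le L_i^2\Big\}.\tag{18}$$

As is usual in allocation problems, we let the $n_i$ be positive real numbers, and use (18) as the definition of $P$. Lemma 1 and the inequality $P\le\bar Q$ keep their proofs, with sums over observations read as sums over strata with multiplicities $n_i$.

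Expression (18) is nonincreasing in each $n_i$. It is also homogeneous of degree $\alpha-1$: when the $n_i$ are multiplied by $z$, replace $\tau_i(t)$ by $z^{-1/2}\tau_i(z^{-\alpha}t)$. For fixed strata with $n_i/n\to x_i>0$, Proposition 1 therefore shows that $n^{1-\alpha}R$ converges to (18) evaluated at $x$. Minimizing $P$ thus minimizes the exact asymptotic risk.

**Proposition 3:** *Fix the shares, the radii and $n=\sum_in_i$. Proportional allocation, $n_i=n\theta_i$, minimizes $P$ if and only if $L_1=\dots=L_M$. In that case it is the only minimizer.*

**Proof:** Suppose the radii are equal. Under proportional allocation, Lemma 1 gives a maximizer $\tau^\circ$ whose coordinates all equal one function $\tau$. For this vector, $\Phi(\tau^\circ)=\tau^2/(1+n\tau^2)$ under every allocation. Hence no allocation has a smaller $P$.

Suppose another allocation has the same $P$, and let $a^*$ be its optimal filter. Then $\Phi(\tau^\circ)=Q(a^*,\tau^\circ)$ almost everywhere. Equality in the Cauchy–Schwarz inequality preceding (4) makes $(\theta_i/n_i)a_i^*(t)$ independent of $i$ for almost every $t$. Letting $t\to0$ shows that the allocation is proportional.

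Now suppose the radii are unequal, and let $a^*$ be the optimal filter under proportional allocation. By Lemma 1, the $\lambda_i$ are not all equal. Neither, therefore, are the positive numbers $\sigma_i=(\int a_i^{*2}d\nu)^{1/2}$. Keeping this filter fixed, we have under any allocation

$$\bar Q(a^*)=\sum_i\frac{\theta_i^2\sigma_i^2}{n_i}+\sup_\tau\int\Big(\sum_i\theta_i(1-a_i^*)\tau_i\Big)^2d\nu .$$

The second term does not depend on the allocation. Moving to $n_i\propto\theta_i\sigma_i$ strictly reduces the first term, from $\sum_i\theta_i\sigma_i^2/n$ to $(\sum_i\theta_i\sigma_i)^2/n$. Since $P\le\bar Q(a^*)$, with equality under proportional allocation, $P$ strictly decreases. $\diamondsuit$

By Lemma 1, $\sigma_i$ increases with $L_i$. The improving allocation therefore samples rougher strata more intensively, much as Neyman allocation favours strata with larger variances.

## 3 Concluding Remarks

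When each stratum density is smooth, the accuracy available from a stratified sample depends on the ordered weights through $\sum_jj^{1/(2s+1)}w_j^2$. Kish's effective sample size describes the narrower problem in which every observation is smoothed alike. The difference can be a constant factor or a power of the sample size, and the optimal rate is available without stratum labels.

The results have limits. We assume independent draws, so clustering and sampling without replacement need separate arguments. Smoothness is required of each stratum, and smoothness of the mixture alone would not support our bias bounds. When a few weights keep $V$ comparable to $\rho$, we obtain the minimax rate but make no claim about the exact constant. Finally, we have not optimized the remainder constants in Proposition 2, and the performance of the data-based estimator at ordinary survey sizes remains to be studied.
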